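# LEARNING FROM THE SHARE OF TOP REVIEWS IS ROBUSTLY UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

When do Bayesian customers learn a product's quality from a summary of self-selected reviews? We show that this question has no effective general answer in the model of Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022). Quality is binary, buyers with middling experiences stay silent, and the platform displays the number of reviews and the share with the top score. No algorithm can tell from the price, the review thresholds, and two polynomial densities whether learning is complete. Excluding knife-edge cases does not help. To each computer program we attach a nonempty open set of markets. If the program halts, learning is complete and exponentially fast throughout the set. Otherwise, beliefs stay forever within a prescribed distance of the prior. Consequently, no computable list of open conditions classifies a dense set of markets. The result places no shape restrictions on the densities, and it uses markets in which a top review is bad news at some beliefs.

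KEYWORDS: Bayesian learning, online reviews, selection effect, summary statistics, undecidability.

## 1. INTRODUCTION

ONLINE SHOPPERS OFTEN JUDGE A PRODUCT by one or two numbers. These numbers are hard to interpret, because they depend on who chose to buy and to write, and those choices depended on earlier ratings that are no longer on display. A basic task for a theory of rating systems is to say when such a summary nevertheless reveals quality.

Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022), henceforth AMMO, provide the benchmark model of this *selection effect*. When customers see everything their predecessors did, a single inequality determines whether learning is complete. For summary statistics, AMMO give a sufficient condition, strict separation. They also give a necessary and sufficient condition for displays with two categories and negative selection. The general case is left open.

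Experience with social learning suggests that the gap should close with the right inequality, perhaps after discarding degenerate cases. We prove that it cannot be closed in this way. We keep AMMO's model and use one of their leading rating systems, the share of top reviews among all written reviews. The paper makes three contributions.

First, complete learning is undecidable, and remains so away from knife edges (Theorem 1). From any program we compute a market. If the program halts, customers learn exponentially fast in that market and in all nearby ones. If it does not, no rating in any of these markets ever moves beliefs appreciably. The difficulty is not one of identification: in both cases, informed customers would give a good product more than 99.9% top reviews and a bad product fewer than 0.1%.

Second, weaker goals are also out of reach. Any computable list of valid open conditions leaves an open set of markets unclassified. No algorithm estimates long-run accuracy with a better worst-case error than a constant guess. A fast asymptotic speed of learning gives no computable bound on when learning starts (Corollaries 1 and 2).

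Third, we identify the mechanism. A count pools histories, so the belief at one rating is an average of posteriors formed at two neighboring ratings. The beliefs at all possible ratings therefore form a growing array with a local update rule. We show that this array can run a computation at very unlikely ratings, and then carry the outcome to the ratings that actually occur. The main technical task is to keep small changes in the primitives from accumulating over an infinite horizon.

The markets we construct are engineered, and their neighborhoods are very small. Selection in them is neither positive nor negative in AMMO's sense, and a top review is bad news at some beliefs. The results show that a characterization needs restrictions beyond AMMO's standing assumptions. They make no claim about classes of markets that satisfy monotonicity restrictions.

Two literatures are relevant. The first seeks conditions for social learning. Smith and Sørensen (2000), Acemoglu, Dahleh, Lobel, and Ozdaglar (2011), and Kartik, Lee, Liu, and Rappoport (2024) obtain them for learning from actions. Callander and Hörner (2009) and Guarino, Harmgart, and Huck (2011) study agents who see only counts of actions. Ifrach, Maglaras, Scarsini, and Zseleva (2019) and Besbes and Scarsini (2018) study reviews, and Zhao (2026) and Kovalenko and Lukyanov (2026) study garbled or selected records. We borrow from McLennan (1984) and Smith and Sørensen (2000) the idea of a *confounding belief*, at which the next observation is uninformative. We also use their insight that such beliefs can be robust and can trap learning. Here they serve as blank memory.

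The second literature concerns computation. The closest result is that of Hązła, Jadbabaie, Mossel, and Rahimian (2019), who show that computing a Bayesian agent's action in a network is PSPACE-hard. Their hardness comes from the network and concerns a finite date. Our model has no network, and our question is asymptotic. Undecidability is known for dynamical systems (Moore (1990)), partially observed control (Madani, Hanks, and Condon (2003)), and replicator dynamics (Andrade, Frongillo, and Piliouras (2023)). In compact finite-dimensional systems, noise or robustness requirements often restore computability (Asarin and Bouajjani (2001), Braverman, Grigo, and Rojas (2012)). Bausch, Cubitt, and Watson (2021) obtain undecidability on parameter sets of positive measure for quantum spin systems. To our knowledge, no result of this kind was known for Bayesian learning from ratings. The encoding of programs in cellular automata that we use is standard.

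Section 2 sets out the model, and Section 3 states the main results. Section 4 describes the construction, Section 5 considers other displays, and Section 6 concludes. Appendix A contains all proofs.

## 2. ENVIRONMENT

### 2.1. *Customers and the Rating System*

A product has quality $Q\in\{0,1\}$, with both values equally likely, and sells at price $p$. Customers arrive one at a time. A purchase yields utility

$$u=\theta+\zeta+Q-p.$$

The customer knows her taste $\theta$ before buying and experiences the shock $\zeta$ afterward. Tastes and shocks are i.i.d. across customers and independent of each other and of $Q$. A customer who assigns probability $q$ to $Q=1$ buys if and only if $\theta+\mathbb E[\zeta]+q\ge p$.

Reviews are governed by thresholds $\lambda_{-1}<\lambda_1<\lambda_2$. A buyer writes a negative review if $u<\lambda_{-1}$ and stays silent if $\lambda_{-1}\le u<\lambda_1$. She writes a favorable review if $\lambda_1\le u<\lambda_2$ and a *top* review if $u\ge\lambda_2$. We call negative and favorable reviews *ordinary*. Dividing them into further star levels would change nothing below.

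ASSUMPTION 1: *The variables $\theta$ and $\zeta$ have continuous, strictly positive densities on $[\underline\theta,\bar\theta]$ and $[\underline\zeta,\bar\zeta]$, and*

$$\bar\theta+\bar\zeta-p>\lambda_2,\qquad \bar\theta+\underline\zeta+1-p<\lambda_{-1},\qquad \bar\theta+\mathbb E[\zeta]>p.$$

A *market* is a specification of supports, densities, price, and thresholds satisfying Assumption 1. Every market satisfies AMMO's Assumptions 1 and 2. By their Theorems 1 and 2, learning would be complete and exponentially fast if customers saw the full history, including silences and decisions not to buy.

Our customers see only the number of written reviews and the share that are top. Equivalently, they see the *rating* $(k,d)$, consisting of $k$ top and $d$ ordinary reviews. This is example (3) in AMMO's Section 4.1. We call $n=k+d$ the *date* and $y=k-d$ the *lead*.

### 2.2. *Learning Dynamics*

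Given quality $Q$ and belief $q$, the next written review is top with probability

$$\pi_Q(q)=\frac{\mathbb P[\theta+\mathbb E[\zeta]+q\ge p,\ u\ge\lambda_2]}{\mathbb P[\theta+\mathbb E[\zeta]+q\ge p,\ u\notin[\lambda_{-1},\lambda_1)]}.\tag{1}$$

A *kernel* is a pair $(\pi_0,\pi_1)$ of continuous functions from $[0,1]$ to $(0,1)$. Under Assumption 1, (1) defines a kernel.

As in AMMO, customers do not know their position in the arrival sequence and hold an improper uniform prior over it. Let $P_Q(k,d)$ be the probability, given $Q$, that the first $k+d$ reviews produce the rating $(k,d)$. AMMO's Lemma A-1 shows that equilibrium beliefs are determined by $P_Q(0,0)=1$ and

$$\begin{aligned}P_Q(k,d)&=\pi_Q(q(k-1,d))\,P_Q(k-1,d)+\big[1-\pi_Q(q(k,d-1))\big]P_Q(k,d-1),\\ q(k,d)&=\frac{P_1(k,d)}{P_0(k,d)+P_1(k,d)}.\end{aligned}\tag{2}$$

Terms with a negative index are zero. Write $q_n$ for the belief at the realized rating at date $n$. Learning is *complete* if $q_n\to Q$ almost surely.

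### 2.3. *Markets and Programs*

To measure the distance between two markets, rescale $\theta$ and $\zeta$ to $[0,1]$ in each. The distance is the largest absolute difference between corresponding support endpoints, prices, thresholds, or values of the rescaled densities.

A market is *rational* if its endpoints, price, and thresholds are rational and its densities are polynomials with rational coefficients. Rational markets have finite descriptions and are dense by the Weierstrass theorem. Their beliefs at any finite date can be calculated exactly from (2).

We represent programs by *two-counter machines*. Such a machine is a finite list of instructions that increment, decrement, and test for zero two nonnegative integer counters, both initially zero. No algorithm decides whether a given machine halts, and no algorithm lists exactly the machines that never halt (Minsky (1967)).

## 3. COMPLETE LEARNING

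THEOREM 1: *There is an algorithm that, given a two-counter machine $M$ and a rational $\kappa\in(0,1/2)$, returns a rational market with an open neighborhood $\mathcal O(M,\kappa)$. Every market in this neighborhood has the following properties.*

1. *If $M$ never halts, then $|q(k,d)-1/2|\le\kappa$ at every rating.*
2. *If $M$ halts after $T$ instructions, then $|q(k,d)-1/2|\le\kappa$ whenever $k+d\le T$. Learning is nevertheless complete, and almost surely*
$$\limsup_{n\to\infty}\frac1n\log|q_n-Q|\le-1.$$
3. *In both cases, $\pi_1(1)>0.999$ and $\pi_0(0)<0.001$.*

*Moreover, given $M$, $\kappa$, and a rational market, one can decide whether that market belongs to $\mathcal O(M,\kappa)$.*

Part 1 holds at every rating, however unlikely. The neighborhood allows simultaneous perturbations of all the primitives that define a market, with customers knowing the perturbed values.

The first consequence concerns characterizations.

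COROLLARY 1:

1. *No algorithm decides whether learning is complete in a rational market, even under the promise that the answer is constant on a neighborhood of that market.*
2. *Suppose an algorithm lists open balls of markets, with rational centers and radii, such that complete learning fails throughout each ball. Then complete learning also fails on a nonempty open set that meets none of the balls.*

A strict inequality between computable continuous functionals of the primitives defines a union of balls that an algorithm can list. Part 2 therefore covers any computable collection of such inequalities, including infinite ones. The open set it provides also escapes every valid sufficient condition for learning. Hence conditions of this kind cannot classify even a dense set of markets.

The second consequence is quantitative. Define the long-run error $e=\limsup_n\mathbb E|q_n-Q|$. Because $\mathbb E|q_n-Q|=2\,\mathbb E[q_n(1-q_n)]$, we have $e\in[0,1/2]$. The guess $1/4$ is thus always within $1/4$ of the truth.

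COROLLARY 2: *Consider algorithms that terminate on every rational market.*

1. *For any $\rho<1/4$, none of them always returns a number within $\rho$ of $e$.*
2. *Fix a rational $\kappa\in(0,1/2)$. None of them returns, for every rational market with exponentially fast complete learning, an upper bound on the first date at which some rating has $|q-1/2|>\kappa$.*

## 4. HOW BELIEFS COMPUTE

We first design a kernel and then find a market that approximates it.

### 4.1. *Pooling*

It is convenient to center beliefs by setting $b=2q-1$. Let $\alpha(b)=q\pi_1(q)+(1-q)\pi_0(q)$ be the probability of a top review. Let $U(b)$ and $D(b)$ be the centered posteriors of an observer who starts at $b$ and sees one top review or one ordinary review, respectively. Then

$$\alpha U+(1-\alpha)D=b,\qquad \pi_1=\alpha\frac{1+U}{1+b},\qquad \pi_0=\alpha\frac{1-U}{1-b}.\tag{3}$$

Conversely, any $\alpha\in(0,1)$ and $U,D\in(-1,1)$ satisfying the first identity define $\pi_0,\pi_1\in(0,1)$.

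Write $\alpha(k,d)$ for $\alpha(b(k,d))$, and similarly for $U$ and $D$. Call $\mu=(P_0+P_1)/2$ the *mass* of a rating. Recursion (2) becomes

$$\mu(k,d)=\alpha(k-1,d)\,\mu(k-1,d)+[1-\alpha(k,d-1)]\,\mu(k,d-1),\tag{4}$$

$$b(k,d)=(1-w)\,U(k-1,d)+w\,D(k,d-1),\tag{5}$$

where $w=w(k,d)$ is the share of the second term in (4). At every date,

$$\sum_{k+d=n}\mu(k,d)=1,\qquad \sum_{k+d=n}\mu(k,d)\,b(k,d)=0.\tag{6}$$

### 4.2. *The Automaton*

Equation (5) combines two neighboring values, as a cellular automaton does. The next lemma puts $M$ in that form. The code $10$ denotes a blank cell, and the number $12$ announces halting.

LEMMA 1: *From $M$ one can compute a set of codes $\{10\}\cup\{40,50,\dots,N\}$ and a rule $\Gamma$ that maps each pair of codes to a code or to $12$, with $\Gamma(10,10)=10$. Start from $s_0(0)=40$ and $s_0(i)=10$ for all other integers $i$, and iterate $s_{j+1}(i)=\Gamma(s_j(i),s_j(i-1))$ until $12$ appears. The following hold.*

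1. *The number $12$ appears if and only if $M$ halts. If $M$ halts after $T$ instructions, $12$ appears at step $2t$ in cell $t$, for some $t\ge\max\{T,1\}$, and all other cells are then blank.*
2. *There are four real sequences with increments in $[1/4,3/4]$ such that, at each step $j$, every nonblank cell lies within distance $3$ of the $j$th term of one of them. Every such cell also lies in $[\lfloor j/2\rfloor,j]$.*

We add two codes, $20$ and $30$, to start the computation. Set

$$\Gamma(20,20)=30,\qquad \Gamma(30,30)=10,\qquad \Gamma(20,30)=40.$$

Set $\Gamma(20,a')=\Gamma(10,a')$ for each code $a'$ of Lemma 1, and $\Gamma=10$ on the remaining new pairs.

### 4.3. *The Reference Kernel*

Let $c>0$ be a sufficiently small rational constant, the same for all machines. Define

$$\varepsilon=\min\{c/N,\ \kappa/2\},\quad \gamma=\varepsilon^3,\quad \delta=\varepsilon^6,\quad \eta=10^{-4},\quad \Lambda=7000,\quad \beta=\frac{2\Lambda-1}{2\Lambda+1}.$$

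We use the magnified belief $z=b/\gamma$ and the odds $\ell=q/(1-q)$. Table I specifies the reference kernel on finitely many disjoint closed intervals of beliefs, called *windows*. Where two of $\alpha,U,D$ are listed, (3) determines the third.

**TABLE I.** The reference kernel.

| Window | Beliefs | Specification |
|---|---|---|
| $W(a,a')$, for codes $a,a'$ | $\lvert z-a-\varepsilon(a'-a)\rvert\le4\varepsilon$ | $\alpha=\varepsilon,\ U=\gamma\,\Gamma(a,a')$ |
| Messenger | $\lvert z-12\rvert\le1/4$ | $\alpha=\varepsilon,\ U=\gamma(10+2\varepsilon^{-2})$ |
| Narrow passive | $\lvert z-8\rvert\le1/4$ or $\lvert z-18\rvert\le1/4$ | $\alpha=\varepsilon,\ U=10\gamma$ |
| Wide passive | $\varepsilon^{-1}\le z\le3\varepsilon^{-2}$ | $\alpha=\varepsilon,\ U=10\gamma$ |
| Negative | $\lvert z+20\rvert\le1$ | $\alpha=1-\varepsilon,\ D=-20\gamma$ |
| Waiting | $\lvert z\rvert\le1/4$ | $\alpha=1/2,\ U=20\gamma$ |
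| Release | $\lvert z+1\rvert\le1/4$ | $\alpha=1/2,\ U=b+1/2$ |
| Upper | $0.45\le b\le0.55$ | $U=\beta,\ D=-\gamma$ |
| Lower | $-0.55\le b\le-0.45$ | $U=-\gamma,\ D=-\beta$ |
| High | $\ell\ge\Lambda$ | $\pi_1=1-2\eta,\ \pi_0=\eta$ |
| Low | $\ell\le1/\Lambda$ | $\pi_1=1-\eta,\ \pi_0=2\eta$ |

DEFINITION 1 (Faithful kernel): A kernel is *faithful* to $(M,\kappa)$ if it meets three conditions.

1. On the high and low windows, $\pi_0$ and $\pi_1$ differ from their reference values by less than $\delta$.
2. On the other windows, $\alpha$, $U$, and $D$ differ from their reference values by less than $\delta$.
3. On $W(10,10)$ and on the negative window, these three differences are continuously differentiable in $b$, with derivatives smaller than $\delta$ in absolute value.

THEOREM 2: *For every kernel faithful to $(M,\kappa)$, the beliefs generated by (2) satisfy parts 1–3 of Theorem 1.*

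Four ideas underlie the proof.

*Computation.* At positive leads, top reviews have probability about $\varepsilon$. At negative leads, ordinary reviews do. The lead therefore stays near zero. A rating with a positive lead is reached mostly through a top review, and $w\approx\varepsilon$ where the computation takes place. By (5), its belief is $z\approx a+\varepsilon(a'-a)$. This one number records the rating's own code $a$ and its neighbor's code $a'$. The next top review writes $\Gamma(a,a')$ and erases the rounding error.

*Transmission.* The computation occurs at unlikely ratings, and a rating influences its more likely successor only with weight $\varepsilon$. The halting signal is therefore amplified by $\varepsilon^{-2}$ in one top review and diluted over two ordinary ones. Each round brings it one unit closer to lead zero.

*Release.* When the signal arrives, the belief at lead zero moves from the waiting window to the release window. Reviews become informative there, and the two qualities drift apart.

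*Robustness.* Decoding requires accurate weights. A perturbation changes the probability of a long history by an unbounded factor, so accuracy is not automatic. However, every faithful kernel has an exact confounding belief in $W(10,10)$, and blank ratings converge to it geometrically in their distance from the computation. The perturbation then acts almost identically on neighboring histories, except near a bounded number of curves. The total effect of those curves is bounded.

### 4.4. *From Kernels to Markets*

Let $\mathcal O(M,\kappa)$ be the set of markets whose kernel is faithful to $(M,\kappa)$ and whose purchase cutoff $p-\mathbb E[\zeta]-q$ lies in $(\underline\theta,\bar\theta)$ for all $q\in[1/4,3/4]$.

LEMMA 2: *The set $\mathcal O(M,\kappa)$ is nonempty and open. Membership of a rational market in it is decidable, uniformly in $M$ and $\kappa$.*

Both margins of selection matter here. The hazard rate of $\zeta$ controls the share of top reviews among those buyers of a given taste who write. A steep taste density makes the marginal buyers dominate the reviews. Together they let us prescribe the kernel belief by belief.

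## 5. COMPARISON OF RATING SYSTEMS

AMMO compare a count with the ordered sequence of the same reviews, under conditions that ensure complete learning from both. Without those conditions, the count can succeed where the sequence fails.

PROPOSITION 1: *There is a nonempty open set of markets in which learning from the rating $(k,d)$ is complete and exponentially fast, but beliefs fail to converge to $Q$ with probability at least $1/3$ if customers instead see the ordered sequence of top and ordinary reviews.*

The sequence omits silences and decisions not to buy, so it is coarser than the full history. Its readers can be trapped at a confounding belief. Pooling with other histories removes the trap.

Undecidability also holds for any fixed number of displayed categories. Here we use AMMO's general class of summary statistics, which allows some review options to go undisplayed.

PROPOSITION 2: *Fix $m\ge3$. Complete learning is undecidable for rating systems that display the counts in $m$ ordered categories, possibly omitting some review options. This holds for markets with rational data and piecewise polynomial densities that satisfy AMMO's Assumptions 1 and 2.*

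Unlike Theorem 1, this proposition makes no claim of robustness to all perturbations.

## 6. CONCLUSION

With the full history, one inequality settles whether customers learn. With the share of top reviews, no algorithm settles the same question, even away from knife edges. Further characterizations must therefore restrict the primitives or the display.

Two questions are not addressed here. One is whether undecidability survives when better quality improves the distribution of displayed reviews at every belief. The other is whether it is robust with three or more displayed categories. A confounding belief must then solve several equations in one unknown, so our stability argument does not apply.

## APPENDIX A

### A.1. *The Automaton*

PROOF OF LEMMA 1: Modify $M$ so that it empties both counters before halting. Simulate it on the cells $0,1,2,\dots$ with a finite-state head and three pebbles. One pebble stays at $0$, and the positions of the other two are the counters. To execute an instruction, the head starts at $0$, finds the relevant pebble, drags it one cell if required, and returns. A counter is zero exactly when its pebble shares a cell with the fixed one. Let the head rest at every second step, so that each of the four objects moves at most one cell in two steps.

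Let $C_t(x)$ be the content of cell $x\in\mathbb Z$ at time $t$. Then $C_{t+1}(x)$ is a function of $C_t(x-1)$, $C_t(x)$, and $C_t(x+1)$, and three blanks give a blank. When the machine halts, all four objects are in cell $0$. Let that cell then turn into the symbol $12$.

Define

$$s_{2t}(i)=C_t(i-t),\qquad s_{2t+1}(i)=\big(s_{2t}(i-1),s_{2t}(i)\big),$$

identifying a pair of blanks with a blank. Give the blank the code $10$ and the initial content of cell $0$ the code $40$. Give all other contents and pairs, apart from those involving $12$, distinct codes $50,60,\dots,N$. The values $s_j(i)$ and $s_j(i-1)$ determine $s_{j+1}(i)$: either both are blank, or their codes reveal the parity of $j$ and hence which operation to perform. This defines $\Gamma$, with value $10$ on unused pairs, and proves part 1.

Let $x(t)\in[0,t]$ be the position of one of the four objects, frozen after halting. At step $j$, with $t=\lfloor j/2\rfloor$, it makes cell $t+x(t)$ nonblank, and also the next cell if $j$ is odd. These cells lie in $[\lfloor j/2\rfloor,j]$. Interpolate linearly between the values $2v+x(2v)$ at the steps $j=4v$. The resulting sequence has increments in $[1/4,3/4]$ and stays within distance $3$ of these cells. *Q.E.D.*

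### A.2. *Proof of Theorem 2*

All constants implicit in $O(\cdot)$ are absolute. In particular, they do not depend on the date, the machine, or its running time. Since $N\varepsilon\le c$, we can make any term $O(N\varepsilon)$ small by the choice of $c$. Part 3 is immediate from the high and low windows.

**The planned windows.** If $M$ halts, take $t$ from Lemma 1 and set

$$k_0=2t+3,\qquad d_0=t+1,\qquad k_*=3t+3,\qquad \mathcal K=\{(k,d):k\ge k_*,\ d\ge k_*\}.$$

Otherwise, set $k_0=\infty$ and $\mathcal K=\emptyset$. Let $\mathcal P$ be the set of ratings outside $\mathcal K$. The predecessors $(k-1,d)$ and $(k,d-1)$ of a rating in $\mathcal P$ also belong to $\mathcal P$, when they exist.

We assign a window to every rating in $\mathcal P$. Ratings with $y=0$ get the waiting window, and those with $y<0$ get the negative window.

For $y\ge1$ and $k\le k_0$, define

$$s(k,k-1)=20,\qquad s(k+1,d)=\Gamma\big(s(k,d),s(k,d-1)\big)\quad(0\le d\le k-1),$$

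with the convention $s(k,-1)=s(k,0)$. In order of increasing $d$, the values are $(20)$ for $k=1$, $(30,20)$ for $k=2$, and $(10,40,20)$ for $k=3$. From then on, $s(3+j,1+i)=s_j(i)$ at leads of at least $2$. For $k<k_0$, assign $(k,d)$ the window $W(s(k,d),s(k,d-1))$.

If $M$ halts, the value $12$ appears at $(k_0,d_0)$. Assign the messenger window to the ratings $(k_0+i,d_0+2i)$ for $0\le i\le t$. The last of these is $(k_*,k_*-2)$. For each messenger $(k,d)$:

- assign the wide passive window to $(k+1,d)$ and $(k+1,d+1)$;
- assign to $(k,d+1)$ the narrow passive window around $8$, or around $18$ if this is the last messenger.

Every other rating in $\mathcal P$ with $k\ge k_0$ gets $W(20,10)$ if $y=1$ and $W(10,10)$ if $y\ge2$.

Call a rating in $\mathcal P$ with $y\ge0$ *active* if its planned window is not $W(10,10)$. By Lemma 1 and the construction above, active ratings have two properties.

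**(A1)** They satisfy $k\le2d+2$.

**(A2)** There are at most six real sequences $\tau_i$, with increments in $[1/4,2]$, such that every active rating has $|d-\tau_i(k)|=O(1)$ for some $i$.

The sequences in (A2) are the diagonal $\tau(k)=k$, the four sequences of Lemma 1 (shifted, and extended with slope $1/2$), and the line through the messengers.

**The induction.** Define the *inward weight* of a rating as $w$ if $y\ge1$ and as $1-w$ if $y\le-1$. We prove the following statement for all $n\ge1$.

> $H(n)$: At every rating in $\mathcal P$ with date less than $n$, the belief lies in its planned window and, if $y\ne0$, the inward weight is at most $2\varepsilon$.

Statement $H(1)$ holds because $b(0,0)=0$. Assume $H(n)$. All ratings in Steps 1–5 belong to $\mathcal P$.

We write Steps 1–4 for positive leads. They apply to negative leads after exchanging $k$ with $d$, $\alpha$ with $1-\alpha$, and $U$ with $D$. On that side the negative window replaces $W(10,10)$, and only the diagonal is active.

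**Step 1: Masses.** For $y\ge2$ and dates less than $n$,

$$\mu(k,d)=\frac{\alpha(k-1,d)}{1-w(k,d)}\,\mu(k-1,d)=\varepsilon\,(1+O(\varepsilon))\,\mu(k-1,d).\tag{7}$$

Hence, on both sides of the diagonal,

$$\mu(k,d)\le(2\varepsilon)^{|y|-1}\qquad(y\ne0).\tag{8}$$

If a diagonal rating is in $\mathcal P$, so is every rating with the same date. By (6) and (8), diagonal ratings with dates less than $n$ have mass $1-O(\varepsilon)$. Equation (4) then gives

$$\mu(k,d)=1/2+O(\varepsilon)\qquad\text{if }|y|=1\text{ and }k+d\le n.\tag{9}$$

**Step 2: Away from active ratings, $\alpha$ is almost constant.** The map $U$ sends $W(10,10)$ into $(10\gamma-\delta,10\gamma+\delta)$, which lies inside that window. It therefore has a fixed point $\hat b$ there. By (3), $D(\hat b)=\hat b$ as well. On this window, $\alpha$ and $U$ are $\delta$-Lipschitz and $D$ is $2$-Lipschitz.

Define

$$G(k,d)=\sum_i e^{-|d-\tau_i(k)|}.$$

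Between a rating and either predecessor, $G$ changes by a factor of at most $e^2$. By (A2), there is an absolute $c_0>0$ such that $G\ge c_0$ at every rating that is active or has an active predecessor.

We claim that $g=|b-\hat b|$ satisfies $g\le2G/c_0$ for $y\ge1$ and dates less than $n$. This is immediate where $G\ge c_0$. At any other rating, the rating and its predecessors lie in $W(10,10)$, so (5) yields

$$g(k,d)\le\delta\,g(k-1,d)+4\varepsilon\,g(k,d-1).$$

The last term is absent if $d=0$. Since $(\delta+4\varepsilon)e^2\le1$, the claim follows by induction on the date.

Now $|\alpha-\alpha(\hat b)|$ is at most $\delta g$ in $W(10,10)$, and at most $2\delta$ at active ratings with $y\ge1$. Therefore

$$|\alpha(k,d)-\alpha(\hat b)|\le 2\delta\,G(k,d)/c_0\qquad(y\ge1,\ k+d<n).\tag{10}$$

**Step 3: Errors in the masses do not accumulate.** For $y\ge1$, let

$$R(k,d)=\frac{\mu(k-1,d-1)}{\mu(k,d)},$$

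so that $R(k,0)=0$. This compares the masses of the same lead two dates apart. Define

$$\Phi(k,d)=\sum_i\int_{d-\tau_i(k)}^\infty e^{-|v|}\,dv\in[0,12],\qquad \varphi(k,d)=2^k(4\varepsilon)^d.$$

By (9), there is an absolute $C_1$ such that $|R-1|\le C_1\varepsilon$ when $y=1$ and $d\ge1$. We show that, for $y\ge1$ and dates less than $n$,

$$1-C_1\varepsilon-\varepsilon\Phi-\varphi\ \le\ R\ \le\ 1+C_1\varepsilon+\varepsilon\Phi.\tag{11}$$

These bounds hold when $d=0$, because then $\varphi\ge1$. They hold when $y=1$ and $d\ge1$ by the choice of $C_1$. Consider $y\ge2$ and $d\ge1$, and argue by induction on the date.

For any function $h$, write $\mathcal Ah=(1-w)h(k-1,d)+w\,h(k,d-1)$. Applying (4) at $(k-1,d-1)$ gives

$$R(k,d)=(1-w)\frac{\alpha(k-2,d-1)}{\alpha(k-1,d)}R(k-1,d)+w\,\frac{1-\alpha(k-1,d-2)}{1-\alpha(k,d-1)}R(k,d-1),$$

where the last term is zero if $d=1$. All ratings in this formula have positive leads. By (10), both fractions equal $1+O(\delta G(k,d)/\varepsilon)$. By the inductive bound, $R\le2$ at the predecessors. Since $\delta=\varepsilon^6$,

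$$|R-\mathcal AR|\le\varepsilon G/7.\tag{12}$$

The increments of each $\tau_i$ are at least $1/4$, so

$$\Phi(k-1,d)\le\Phi(k,d)-G(k,d)/6,\qquad \Phi(k,d-1)\le\Phi(k,d)+3G(k,d).$$

Because $w\le2\varepsilon$, we obtain

$$\mathcal A\Phi\le\Phi-G/7,\qquad \mathcal A\varphi=\Big(\frac{1-w}2+\frac w{4\varepsilon}\Big)\varphi\le\varphi.\tag{13}$$

Average (11) over the two predecessors and apply (12) and (13). The decrease in $\varepsilon\Phi$ absorbs the error $\varepsilon G/7$ in both directions. This proves (11).

**Step 4: Weights.** Consider a rating with $y\ge1$, $d\ge1$, and date at most $n$. If $y=1$, then (7) and (9) give $w=\varepsilon+O(\varepsilon^2)$. If $y\ge2$, two applications of (7) give $\mu(k,d-1)=\varepsilon^2(1+O(\varepsilon))\mu(k-2,d-1)$. Hence

$$\frac{w}{1-w}=\frac{[1-\alpha(k,d-1)]\,\mu(k,d-1)}{\alpha(k-1,d)\,\mu(k-1,d)}=\varepsilon\,(1+O(\varepsilon))\,R(k-1,d).$$

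The right side involves only a date less than $n$, so (11) applies. If $(k,d)$ is active, (A1) gives $\varphi(k-1,d)\le2(16\varepsilon)^d=O(\varepsilon)$. Also, $w=0$ when $d=0$. Thus, for positive leads and dates up to $n$,

$$w\le\varepsilon+O(\varepsilon^2),\qquad\text{and}\qquad w=\varepsilon+O(\varepsilon^2)\ \text{ at active ratings with }d\ge1.\tag{14}$$

In particular, inward weights at date $n$ are at most $2\varepsilon$, and (8) extends to that date.

**Step 5: Beliefs at date $n$.** We measure beliefs and posteriors in units of $\gamma$. In these units, a faithful kernel changes $U$ and $D$ by less than $\varepsilon^3$.

*(a) Positive leads with $k<k_0$.* Let $a=s(k,d)$ and $a'=s(k,d-1)$. The predecessor $(k-1,d)$ contributes the posterior $a+O(\varepsilon^3)$. If $d=0$, this puts the belief in $W(a,a)$, as planned. Otherwise, $(k,d-1)$ has belief $a'+O(N\varepsilon)$ and, by (3), contributes $a'+O(N\varepsilon)$. So

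$$z(k,d)=a+w(a'-a)+O(N\varepsilon^2).$$

Either $a=a'=10$ or the rating is active. In both cases (14) gives $z=a+\varepsilon(a'-a)+O(N\varepsilon^2)$, which lies in $W(a,a')$.

*(b) Positive leads with $k\ge k_0$.* Up to $O(\varepsilon^3)$, the predecessor $(k-1,d)$ contributes $a=20$ if $y=1$ and $a=10$ if $y\ge2$. There are two exceptions. The rating $(k_0,d_0)$ receives $12$, and a messenger contributes $10+2\varepsilon^{-2}$.

By (3), the posterior after an ordinary review is $-2\varepsilon^{-1}(1+O(\varepsilon))$ at a messenger. It is $z(1+O(\varepsilon))$ in the other windows used here.

The first messenger thus has $z=12+O(\varepsilon)$. Given any rating $(k,d)$ in its planned messenger window, (5) and (14) yield successively

$$\begin{aligned}z(k,d+1)&=a-2+O(\varepsilon), & z(k,d+2)&=a+w(8-a)+O(\varepsilon^2),\\ z(k+1,d)&=2\varepsilon^{-2}(1+O(\varepsilon)), & z(k+1,d+1)&=2\varepsilon^{-1}(1+O(\varepsilon)),\\ z(k+1,d+2)&=12+O(\varepsilon).\end{aligned}$$

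Each formula applies when its rating is in $\mathcal P$ and has date at most $n$, with $a$ and $w$ evaluated at that rating. The errors do not carry over between rounds, because the formulas use only the fact that $(k,d)$ lies in the messenger window.

By (14), $z(k,d+2)$ is within $2\varepsilon+O(\varepsilon^2)$ of the center of $W(a,10)$. So all five ratings lie in their planned windows. The remaining ratings are covered by the calculation in (a), with $a'=10$.

*(c) Negative leads.* The inward weight is at most $2\varepsilon$. Hence $z=-20+O(\varepsilon)$ for $y\le-2$, and

$$z(k,k+1)=-20+2z(k,k)+O(\varepsilon).$$

Both values lie in the negative window.

*(d) The diagonal.* Suppose a diagonal rating in $\mathcal P$ has date $n$. All leads at that date are even. The only wide passive rating with lead $2$ has date $2k_*>n$. Thus $|z|\le N+1$ at leads $\pm2$, and $|z|\le3\varepsilon^{-2}$ at all larger absolute leads. By (6) and (8), the diagonal rating has mass $1-O(\varepsilon)$ and

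$$|z|=O(N\varepsilon)+O(\varepsilon^3\cdot\varepsilon^{-2})=O(N\varepsilon).$$

It lies in the waiting window.

This proves $H(n+1)$ and completes the induction. Every planned window has $|b|\le3\varepsilon$, so $|q-1/2|\le\kappa$ throughout $\mathcal P$. Part 1 follows. So does the first claim of part 2, because all ratings with dates below $2k_*$ are in $\mathcal P$ and $2k_*>T$.

**Step 6: Release.** Suppose $M$ halts. The two predecessors of $(k_*,k_*)$ have masses $1/2+O(\varepsilon)$, and each moves to it with probability $1-O(\varepsilon)$. By Step 5, they contribute the posteriors $18+O(\varepsilon)$ and $-20+O(N\varepsilon)$, in units of $\gamma$. Hence

$$\mu(k_*,k_*)=1-O(\varepsilon),\qquad z(k_*,k_*)=-1+O(N\varepsilon).$$

We prove by induction on the date that the following hold throughout $\mathcal K$:

1. At lead $0$, the belief is in the release window.
2. At leads $1$ and $-1$, it is in the upper and lower windows, respectively.
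3. For $y\ge2$ we have $\ell\ge\Lambda^{y-1}$, and for $y\le-2$ we have $1/\ell\ge\Lambda^{|y|-1}$.

At leads $0$ and $\pm1$, these statements imply $\alpha\in(0.44,0.56)$. At larger absolute leads, they imply that a step toward the diagonal has probability at most $2\eta+\delta+1/(1+\Lambda)\le4\eta$. We treat nonnegative leads, since the estimates for negative leads are the same.

*Lead $0$.* The corner has just been treated. At later diagonal ratings, both predecessors contribute centered posteriors within $\delta$ of $-\gamma$. Their average is in the release window.

*Lead $y\ge2$.* In the high window, a top review multiplies the odds by at least $1.3\Lambda$, and an ordinary review multiplies them by at least $1.3/\Lambda$. A top review from the upper window gives odds of at least $1.3\Lambda$. Each predecessor in $\mathcal K$ therefore contributes odds of at least $1.3\Lambda^{y-1}$. This proves the claim unless $d=k_*$.

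When $d=k_*$, the inflow from within $\mathcal K$ has mass at least $0.4^y/2$. By (8), the inflow from $\mathcal P$ has mass at most $(2\varepsilon)^y$. Provided $5\varepsilon\Lambda\le1$,

$$1-q\le\frac1{1+1.3\Lambda^{y-1}}+2(5\varepsilon)^y\le\frac1{1+\Lambda^{y-1}}.$$

*Lead $1$.* Consider $(k_*+i+1,k_*+i)$. Its diagonal predecessor contributes $1/2+O(\gamma)$, so it is enough to show that $w<0.01$. For $i=0$, (8) gives $w=O(\varepsilon)$.

For $i\ge1$, write $\nu_j=\mu(k_*+j,k_*+j)$. The induction hypothesis gives $\nu_{j+1}\ge0.4\nu_j$ for $j<i$. Expand the mass of the other predecessor, $(k_*+i+1,k_*+i-1)$, as a sum over paths using (4). There are two kinds of paths.

- A path whose last diagonal visit in $\mathcal K$ has index $i-h$ takes $2h$ further steps. Exactly $h-1$ of them are ordinary reviews, each made from a lead of at least $2$.
- Any other path enters $\mathcal K$ at a positive lead and avoids the diagonal. It takes at most $2i$ further steps, of which $i-1$ are ordinary reviews made from leads of at least $2$. By (8), the total mass entering at positive leads is at most $3\varepsilon\le6\varepsilon\nu_0$.

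The mass of that predecessor is therefore at most

$$(1+6\varepsilon)\sum_{h=1}^i4^h(4\eta)^{h-1}\nu_{i-h}\ \le\ (1+6\varepsilon)\,\nu_i\sum_{h\ge1}10^h(4\eta)^{h-1}\ \le\ 11\nu_i.$$

It sends at most $44\eta\,\nu_i$, while the diagonal sends at least $0.49\nu_i$. Thus $w<0.01$, and the induction is complete.

**Step 7: Learning.** The kernel is bounded away from $0$ and $1$, so both counts tend to infinity almost surely. The realized rating therefore enters $\mathcal K$ and stays there.

By (3), $1-\pi_1=(1-\alpha)(1+D)/(1+b)$ and $\pi_0=\alpha(1-U)/(1-b)$. Substituting from Table I shows that both are below $0.4$ in the release, upper, lower, high, and low windows. The largest value is approximately $0.55/1.45$.

Comparison with a random walk now gives, almost surely, $\liminf y_n/n\ge0.2$ if $Q=1$ and $\limsup y_n/n\le-0.2$ if $Q=0$. By Step 6, eventually $|q_n-Q|\le\Lambda^{1-|y_n|}$. Since $0.2\log\Lambda>1$, part 2 follows. *Q.E.D.*

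### A.3. *Markets*

PROOF OF LEMMA 2: **Step 1: A target function.** Extend the reference kernel to smooth functions $\pi_Q^*:\mathbb R\to(0,1)$ that are constant for $q\le1/(1+\Lambda)$ and for $q\ge\Lambda/(1+\Lambda)$. This is possible because the windows are finitely many disjoint closed intervals, on each of which the reference kernel is smooth.

Let $\varrho=10^{-5}$. We take $p=0$ and $\mathbb E[\zeta]=0$, and let $s=-\theta$ have support $[-\varrho,1-2\varrho]$. A customer then buys if and only if $s\le q$, and her utility is $x+\zeta$ with $x=Q-s$.

The ranges of $x$ under the two qualities are $[-1+2\varrho,\varrho]$ and $[2\varrho,1+\varrho]$. They are disjoint, so there is a smooth $r:\mathbb R\to(0,1)$ with

$$r(Q-s)=\pi_Q^*(s)\qquad\text{for }Q\in\{0,1\}\text{ and }s\in[-\varrho,1-2\varrho].$$

**Step 2: The shock.** For $h\in(0,1)$, take $\lambda_{-1}=-3$, $\lambda_1=3$, and $\lambda_2=3+h$. Define

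$$S(x)=\frac1{100}\exp\Big(\frac1h\int_x^2\log r(v)\,dv\Big),\qquad x\in[-2,2].$$

This function is positive, has positive derivative, and is at most $1/100$.

For small $\sigma>0$, choose a continuous positive density for $\zeta$ on $[-6,6]$ that equals $\sigma$ on $[-6,-2]$ and satisfies $\mathbb P[\zeta\ge3-x]=S(x)$ for $x\in[-2,2]$. The remaining mass $0.99-4\sigma$ lies in $(-2,1)$ and can be arranged to make the mean zero.

A buyer with $x\in[-1,2]$ writes a review with probability $V(x)=S(x)+\sigma(3-x)$. She writes a top review with probability $S(x-h)$. We have

$$\frac{S(x-h)}{S(x)}=\exp\Big(\frac1h\int_{x-h}^x\log r(v)\,dv\Big).$$

By taking first $h$ and then $\sigma$ small, we make $\tilde r(x)=S(x-h)/V(x)$ as close to $r$ as we wish in $C^1[-1,2]$.

**Step 3: Tastes.** Give $s$ a density proportional to $e^{Ls}$. For $q\in[0,1-2\varrho]$, substituting $s=q-v/L$ in (1) gives

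$$\pi_Q(q)=\frac{\int_0^{L(q+\varrho)}(\tilde rV)(Q-q+v/L)\,e^{-v}\,dv}{\int_0^{L(q+\varrho)}V(Q-q+v/L)\,e^{-v}\,dv}.$$

As $L\to\infty$, the two integrals converge to $(\tilde rV)(Q-q)$ and $V(Q-q)$, uniformly together with their first derivatives in $q$. The term from differentiating the upper limit is at most a constant times $Le^{-L\varrho}$. Thus $\pi_Q$ can be made arbitrarily close to $\pi_Q^*$ in $C^1[0,1-2\varrho]$. On $[1-2\varrho,1]$ both functions are constant.

The functions $\alpha$, $U$, and $D$ are smooth in $(q,\pi_0,\pi_1)$, so a sufficiently close kernel is faithful. Assumption 1 and the cutoff condition hold by inspection. Hence $\mathcal O(M,\kappa)$ is nonempty.

**Step 4: Openness and decidability.** The numerator and denominator of (1) are integrals, over tastes above the cutoff, of the taste density times a review probability. They are jointly continuous in the market and in $q$, and the denominator is positive. Where the cutoff is interior, their derivatives in $q$ equal the integrands at the cutoff, which are also jointly continuous. Definition 1 and the cutoff condition impose strict inequalities on compact sets, so $\mathcal O(M,\kappa)$ is open.

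For a rational market, (1) is a piecewise rational function whose breakpoints and coefficients are rational and computable. The data in Table I are rational as well. Membership is therefore a first-order statement about the ordered field of real numbers, and such statements are decidable (Tarski (1951)). The same applies to Assumption 1 and to membership in a ball with rational center and radius. *Q.E.D.*

PROOF OF THEOREM 1: Enumerate the rational markets and return the first that belongs to $\mathcal O(M,\kappa)$. The search terminates by Lemma 2 and the density of rational markets. Theorem 2 gives parts 1–3 throughout $\mathcal O(M,\kappa)$. *Q.E.D.*

### A.4. *Consequences*

PROOF OF COROLLARY 1: An algorithm as in part 1, applied to the market of Theorem 1, would decide whether $M$ halts.

For part 2, consider the machines $M$ for which some rational market lies both in $\mathcal O(M,1/4)$ and in a listed ball. An algorithm can list these machines. None of them halts, by Theorem 1. Since the nonhalting machines cannot be listed, some nonhalting $M$ is missing. Rational markets are dense, so the open set $\mathcal O(M,1/4)$ meets none of the balls. Complete learning fails throughout it. *Q.E.D.*

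PROOF OF COROLLARY 2: For part 1, choose $\kappa$ with $1/2-\kappa>2\rho$. The market of Theorem 1 has $e=0$ if $M$ halts and $e\ge1/2-\kappa$ otherwise. An estimate within $\rho$ would distinguish the two cases.

For part 2, apply the proposed algorithm to that market. If $M$ halts, the output is at least its running time, by part 2 of Theorem 1. Running $M$ for that many instructions would decide whether it halts. *Q.E.D.*

PROOF OF PROPOSITION 1: Take a machine that halts and any market in $\mathcal O(M,1/4)$. Learning from the rating is complete and exponentially fast by Theorem 1.

With the ordered sequence, the centered belief is a Markov chain. It moves from $b$ to $U(b)$ with probability $\alpha(b)$ and to $D(b)$ otherwise. As in Step 2 of Section A.2, the negative window contains a common fixed point $\hat b$ of $U$ and $D$, within $\delta$ of $-20\gamma$. With probability at least $1/2-\delta$, the first review is ordinary and puts the belief within $2\delta$ of $\hat b$.

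While the belief is in that window, the conditional expectation of the next value of $|b-\hat b|^{1/2}$ is at most its current value times

$$(1-\varepsilon+\delta)\Big(\frac1{1-\varepsilon}+\delta\Big)^{1/2}+(\varepsilon+\delta)\,\delta^{1/2}<1.$$

Stopped on exit from the window, this process is a nonnegative supermartingale. Exit requires $|b-\hat b|\ge\gamma-\delta$. By the maximal inequality, its probability is at most $(2\delta/(\gamma-\delta))^{1/2}=O(\varepsilon^{3/2})$. The belief therefore stays in the window forever with probability at least $1/3$. *Q.E.D.*

PROOF OF PROPOSITION 2: Start from the rational market of Theorem 1 with $\kappa=1/4$. Choose an integer $B$ that bounds $|\theta+Q-p|$, $|\zeta|$, and the absolute values of the thresholds. On $[-4B,4B)$, let $g$ be the density of $\zeta$ plus a small rational $\omega>0$, and let $g$ be zero elsewhere. Replace the density of $\zeta$ by one proportional to

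$$g(\zeta)+\omega\sum_{j=1}^{m-2}g(\zeta+8Bj).$$

Let $I=[-2B,\lambda_{-1})\cup[\lambda_1,\lambda_2)$, and use the endpoints of the sets $I-8Bj$, for $0\le j\le m-2$, as review thresholds. Display the number of top reviews and, for each $j$, the number of reviews with $u\in I-8Bj$. These are $m$ ordered categories. AMMO's Assumptions 1 and 2 hold for small $\omega$.

For every taste and quality, the $m-1$ lower categories have probabilities in the fixed proportions $1:\omega:\dots:\omega$. Apply induction to the $m$-category version of (2). The probability of a histogram equals that of the merged rating $(k,d)$ times a multinomial factor that does not depend on $Q$. Beliefs are therefore those generated by the merged two-category kernel.

As $\omega\to0$, the mean of $\zeta$ converges to its original value and its distribution function converges uniformly. By the continuity argument in Step 4 of the proof of Lemma 2, the merged kernel is faithful for small $\omega$. A suitable rational $\omega$ can be found by search. By Theorem 2, learning in the resulting market is complete if and only if $M$ halts. *Q.E.D.*
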